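# On the critical Hölder exponent for feedback stabilization with continuous solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstructions of Brockett and Coron are usually stated for continuous feedback. Jongeneel, Scolamiero and Johansson recently showed that the homology condition survives discontinuities on the attractor, and stressed that solutions can be continuous when the feedback is not. We allow discontinuities anywhere and ask how regular the solutions of a time-invariant stabilizing feedback can be. For Lipschitz control systems with compact velocity sets, the homology condition of the convexified system turns out to be necessary as soon as solutions depend on the initial state with a Hölder exponent above $1/2$. For smooth driftless systems with bounded inputs, at a regular point of step $s\ge2$, we show that the critical exponent is $1/s$. No stabilizing semiflow has modulus of continuity $o(\delta^{1/s})$. Conversely, there is always a feedback, continuous off a single $C^1$ arc, that stabilizes the point locally and in finite time, with forward unique Carathéodory solutions and modulus $\delta^{1/s}|\log\delta|^p$ for some $p$. For the nonholonomic integrator the exponent $1/2$ is attained.

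## 1. Introduction

Before designing a controller, one would like to know which kind of closed loop can exist. Consider the nonholonomic integrator in chained form,
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_2u_1 .\tag{1.1}$$
No velocity of (1.1) is a nonzero multiple of $(0,0,1)$. Hence ***Brockett's condition*** [5] fails, as does the stronger ***Coron's condition*** [8], and no continuous time-invariant feedback stabilizes the origin.

Now try the following discontinuous feedback. Off the $x_1$-axis, put $u_1=1$. Then $(x_3,x_2)$ is a double integrator, and we let $u_2\in\{-1,1\}$ be its time-optimal feedback. On the axis, put $u=(-\mathrm{sgn}\,x_1,0)$. Every solution reaches the axis and then follows it to the origin, which is asymptotically stable. Where $x_3+x_2|x_2|/2\ge0$, the two bang arcs last
$$x_2+\sqrt{x_3+x_2^2/2}\qquad\text{and}\qquad\sqrt{x_3+x_2^2/2},$$
and symmetric formulas hold where $x_3+x_2|x_2|/2\le0$. So the closed loop is a continuous semiflow, and it is $1/2$-Hölder in the initial state on bounded sets. Switching designs based on finite-time stabilizers are familiar for chained systems, *e.g.*, see [23]. What matters here is that the switch does not destroy continuity of the solutions.

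Jongeneel, Scolamiero and Johansson [12] drew attention to the difference between continuity of the vector field and continuity of the solutions. Motivated by an example of Kvalheim [16], they proved that the homology condition remains necessary when the feedback is discontinuous on the attractor only. Discontinuities elsewhere were left open [12, §4(d)]. System (1.1) shows that continuity of the solutions cannot by itself replace continuity of the feedback. This suggests a quantitative question.

**Question A:** *Is there a regularity of the solutions above which the topological obstructions apply, however discontinuous the feedback is?*

Earlier results on discontinuous feedback are organized by the notion of solution. If all Filippov solutions must converge, Brockett's condition persists for control-affine systems [10, 21]. With sampling or Carathéodory solutions, controllable systems can be stabilized [1, 7, 19], see also [3], but continuous dependence on the initial state is not asserted. Time-periodic feedback stabilizes controllable driftless systems with smooth solutions [9]. A different quantitative form of Brockett's condition, which bounds the gain of continuous feedback, appears in [6]. We are not aware of an earlier threshold in terms of the regularity of solutions.

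**Contribution.** We answer Question A and locate the threshold for regular driftless systems.

1. For Lipschitz systems with compact velocity sets, a Hölder exponent above $1/2$ away from the attractor forces the homology condition for the convexified system (Theorem 3.3). By (1.1), the number $1/2$ cannot be lowered.
2. For regular driftless systems with bounded inputs, smaller exponents detect the Lie brackets. An exponent above $1/(k+1)$ forces a homotopy condition on the span of the brackets of length at most $k$. In particular, a regular point of step $s\ge2$ cannot be stabilized with an exponent above $1/s$ (Theorem 3.6).
3. Every such point can be locally stabilized by one feedback whose solutions are Hölder with every exponent below $1/s$ (Theorem 4.1). This is the main construction of the paper.

### 1.1. Control systems

As in [12], a ***control system*** is a triple $(X,\mathcal U,f)$. Here $X$ is a connected smooth $n$-manifold, $\pi_u:\mathcal U\to X$ is a continuous surjection, and $f:\mathcal U\to TX$ is continuous and fiber-preserving. We fix a Riemannian metric on $X$, with distance $d$, and write
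$$\mathcal V(x):=\overline{\mathrm{conv}}\,f(\pi_u^{-1}(x)).$$
A ***trajectory*** is a locally absolutely continuous curve with $\dot x\in\mathcal V(x)$ almost everywhere. The ***convexified system*** has control space $\bigcup_x\mathcal V(x)\subseteq TX$, and its map to $TX$ is the inclusion.

Let $A\subseteq X$ be compact and nonempty. A ***stabilizing semiflow*** for $A$ is a continuous map $\varphi:[0,\infty)\times N\to N$, where $N$ is an open neighbourhood of $A$, such that

- $\varphi^0=\mathrm{id}$ and $\varphi^{t+t'}=\varphi^t\circ\varphi^{t'}$;
- every orbit $t\mapsto\varphi^t(x)$ is a trajectory that converges to $A$;
- every neighbourhood of $A$ contains all orbits that start close enough to $A$.

Any time-invariant stabilizing feedback with unique, continuously dependent Carathéodory solutions gives such a semiflow.

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0)=0$. We say that $\varphi$ has ***modulus $\omega$ off $A$*** if for every compact $K\subseteq N\setminus A$ and every $T>0$ there is a $C$ with
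$$d(\varphi^t(x),\varphi^t(y))\le C\,\omega(d(x,y))$$
whenever $t\le T$ and both orbits stay in $K$ during $[0,t]$. The Hölder exponent $\alpha$ corresponds to $\omega(\delta)=\delta^\alpha$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 1.2. Necessary conditions for feedback stabilization

The topological conditions compare the control system with a model vector field.

**Assumption 1.1 (On $A$).** The set $A$ is asymptotically stable under some uniquely integrable continuous vector field $G$ on $X$.

For $A=\{0\}\subseteq\mathbb R^n$ one takes $G(x)=-x$. For $Y\subseteq X$, put $\Sigma_Y:=\pi_u^{-1}(Y)\setminus f^{-1}(0_{TX})$. Kvalheim's extension [15, 16] of Coron's condition reads as follows.

**The homology condition.** For all sufficiently small neighbourhoods $N'$ of $A$,
$$G_*H_\bullet(N'\setminus A)\subseteq f_*H_\bullet(\Sigma_{N'\setminus A})\quad\text{in}\quad H_\bullet(T_{N'\setminus A}X\setminus0_{TX}).$$

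If discontinuities are allowed off $A$, then convexification cannot be avoided.

**Example 1.2 (Four directions).** Let $\dot x=u$ on $\mathbb R^2$, with $u\in\{\pm e_1,\pm e_2\}$. Move vertically to the $x_1$-axis, then horizontally to the origin, and rest there. This is a Lipschitz stabilizing semiflow. The homology condition fails, since $f$ takes only four directions. It does hold for the convexified system. $\circ$

### 1.3. Driftless systems

Our sharp results concern
$$\dot x=\sum_{j=1}^mu_jg_j(x),\qquad |u|\le1,\tag{1.2}$$
with smooth vector fields $g_j$. Rescaling time reduces any bounded feedback to $|u|\le1$. The sphere bundle $|u|=1$ gives the same sets $\mathcal V(x)$. Let $D^k_x$ be the span at $x$ of the Lie brackets of the $g_j$ of length at most $k$.

**Assumption 1.3 (Regular of step $s$).** Near $A$, the $g_j$ are linearly independent, each $D^k$ has constant rank, and $D^{s-1}\ne D^s=TX$ for some $s\ge2$.

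System (1.1) has $s=2$.

**Question B:** *Under Assumption 1.3, what is the supremum of the Hölder exponents with which a point can be stabilized?*

## 2. Semiflows and their displacement

A semiflow need not have a continuous generator. We use instead the ***displacement field***
$$\Delta_t(x):=\exp_x^{-1}(\varphi^t(x)),$$
which is defined and continuous on any compact subset of $N$ for small $t>0$.

Compact subsets of $N$ converge uniformly to $A$. Indeed, given a neighbourhood of $A$, choose a smaller open one whose orbits stay in it. Every point has a neighbourhood that is mapped into the smaller one at some time, and compactness does the rest.

The first lemma bounds the displacement from below. It rests on time invariance: the orbit of $\varphi^t(x)$ is the orbit of $x$, shifted by $t$. If these two orbits remain very close, neither can make progress.

**Lemma 2.1 (Size of the displacement).** *Let $\varphi$ be a stabilizing semiflow with modulus $\omega$ off $A$, and let $K\subseteq N\setminus A$ be compact. There is a $c>0$ such that*
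$$\omega(|\Delta_t(x)|)\ge ct\qquad\text{for all }x\in K\text{ and all small }t>0.$$
*In particular, if $\omega(\delta)=o(\delta^{1/k})$ as $\delta\to0$, then $t^{-k}\min_K|\Delta_t|\to\infty$ as $t\to0$.*

*Proof.* Put $4a:=d(K,A)$. Choose $T$ such that $\varphi^\tau(K)$ lies within distance $2a$ of $A$ for all $\tau\ge T$. The set
$$K':=\{y\in\varphi([0,T+1]\times K):d(y,A)\ge a\}$$
is compact. Take $t\le1$ so small that no orbit from $K$ moves by more than $a$ during a subinterval of $[0,T+1]$ of length $t$.

For $x\in K$, let $j\ge1$ be the least integer with $d(\varphi^{jt}(x),A)\le2a$. Then $jt\le T+1$, and the orbit of $x$ stays in $K'$ during $[0,jt]$. Therefore
$$2a\le\sum_{i=0}^{j-1}d\big(\varphi^{it}(x),\varphi^{it}(\varphi^t(x))\big)\le\frac{T+1}{t}\,C\,\omega(|\Delta_t(x)|).$$
The last claim follows because $\Delta_t\to0$ uniformly on $K$. $\square$

The second lemma is a semiflow version of Kvalheim's homotopy theorem [15, Thm. 1], and its proof follows his. For a point, the argument goes back to [14, §52].

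**Lemma 2.2 (Homotopy class of the displacement).** *Let Assumption 1.1 hold and let $\varphi$ be a stabilizing semiflow. There is an open neighbourhood $W\subseteq N$ of $A$ with the following property. For every compact $K\subseteq W\setminus A$ and all small $t>0$, the fields $\Delta_t|_K$ and $G|_K$ are homotopic through nowhere zero vector fields.*

*Proof.* Let $\mathcal B$ be the basin of $A$ under $G$. By [11, 24], there is a smooth proper $V:\mathcal B\to[0,\infty)$ with $V^{-1}(0)=A$ and $\mathrm dV(G)<0$ off $A$. Put $S:=V^{-1}(1)$. The flow of $-V\nabla V/|\nabla V|^2$ identifies $\mathcal B\setminus A$ with $S\times\mathbb R$, with second coordinate $h=-\log V$. The straight-line homotopy from $G$ to $\partial_h=(0,1)$ has no zeros.

Choose a continuous $\lambda_1:S\times S\to[0,1]$ that equals $1$ near the diagonal and is supported within the injectivity radius of $S$. Choose a continuous $\lambda_2:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x=(z,h)$ and $y=(z',h')\ne x$, put $\lambda:=\lambda_1(z,z')\lambda_2(h'-h)$ and
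$$\Theta(x,y):=\lambda\,(\exp_z^{-1}z',\,h'-h)+(1-\lambda)(0,1)\in T_xX.$$
For $y\in A$ put $\Theta(x,y):=(0,1)$. This extension is continuous, since $h'\to\infty$ as $y\to A$.

The vector $\Theta(x,y)$ is never zero. This is clear if $\lambda=0$, or if $\lambda>0$ and $z\ne z'$. If $z=z'$, its second component is $h'-h\ne0$ when $h'-h\le1$, and is positive otherwise.

Choose $W$ such that orbits from $W$ stay in $\mathcal B$. No point of $K$ returns to itself, because its orbit converges to $A$. So $x\mapsto\Theta(x,\varphi^\tau(x))$, for $\tau>0$, is a continuous family of nowhere zero vector fields on $K$. For large $\tau$ it equals $\partial_h$. For small $\tau=t$ it equals $\Delta_t+O(|\Delta_t|^2)$, so a straight-line homotopy joins it to $\Delta_t$. $\square$

## 3. Necessary conditions above the threshold

We start with a counterpart of the spherical adversary condition of [12], in which displacements replace velocities. Here $\chi(A)$ denotes the Euler characteristic of a sublevel set $\{V\le a\}$, $a>0$, of the function $V$ above. It is the usual one if $A$ is a submanifold [16].

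**Corollary 3.1 (An adversary condition for displacements).** *Let $X\subseteq\mathbb R^n$ be open, with $n\ge2$, and let Assumption 1.1 hold with $\chi(A)\ne0$. Let $\varphi$ be a stabilizing semiflow with modulus $\omega$ off $A$. For every neighbourhood $N'$ of $A$ there is a $c>0$ such that, for all small $t>0$ and all $z\in\mathbb S^{n-1}$, some $x\in N'\setminus A$ satisfies*
$$\varphi^t(x)=x+\lambda z,\qquad\text{with }\lambda>0\text{ and }\omega(\lambda)\ge ct.$$

*Proof.* Take $K=V^{-1}(a)$ with $a$ small. By the Poincaré–Hopf theorem [17], the map $G/|G|:K\to\mathbb S^{n-1}$ has total degree $\pm\chi(A)$. By Lemma 2.2 so does $\Delta_t/|\Delta_t|$, which is therefore onto. Now apply Lemma 2.1. $\square$

**Example 3.2 (A system with drift).** Let $\ddot y=u\in\mathbb R^2$, with $|u|\le1$, and $\dot z=y_1\dot y_2-y_2\dot y_1$. Suppose that the net effect of a trajectory of duration $t$ is to change $z$ only. Then $\dot y$ has mean zero, so $|\dot y|\le t$ and $|y-y(0)|\le t^2$. Hence $z$ changes by at most $t^4$. By Corollary 3.1, the origin cannot be stabilized with a Hölder exponent above $1/4$. $\circ$

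The next result answers Question A.

**Theorem 3.3 (The homology condition under arbitrary discontinuities).** *Let Assumption 1.1 hold. Suppose that $\mathcal V(x)$ is compact and, in charts, locally Lipschitz in $x$ for the Hausdorff distance. If there is a stabilizing semiflow with modulus $o(\delta^{1/2})$ off $A$, then the convexified system satisfies the homology condition. If moreover $\mathcal U=X\times U$, with $U\subseteq\mathbb R^m$ compact and convex and $f$ affine in $u$, then so does the system itself.*

*Proof.* Let $W$ be as in Lemma 2.2, and let $K\subseteq W\setminus A$ be compact. Work in finitely many charts that cover $K$. For $x\in K$ and small $t$, the velocity of the orbit of $x$ is within $Ct$ of the convex set $\mathcal V(x)$ almost everywhere on $[0,t]$. The same then holds for its average. Since $\exp_x^{-1}(y)=y-x+O(|y-x|^2)$, we get
$$\mathrm{dist}\big(\Delta_t(x)/t,\ \mathcal V(x)\big)\le Ct<|\Delta_t(x)|/t\tag{3.1}$$
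for small $t$. The second inequality is Lemma 2.1 with $k=2$.

Fix such a $t$, and let $F(x)$ be the point of $\mathcal V(x)$ nearest to $\Delta_t(x)/t$. Then $F$ is continuous. By (3.1), the segment from $\Delta_t(x)/t$ to $F(x)$ misses zero. Thus $F$ is a nowhere zero section of the convexified system over $K$, and it is homotopic to $G|_K$. For $N'\subseteq W$, every class in $H_\bullet(N'\setminus A)$ is carried by some compact $K\subseteq N'\setminus A$. This proves the first claim.

In the affine case, the set of $u\in U$ with $|f(x,u)-\Delta_t(x)/t|<|\Delta_t(x)|/t$ is nonempty and convex. Each of its elements remains in it for nearby $x$. A partition of unity gives a continuous section $\sigma:K\to\Sigma_K$ with $f\circ\sigma$ homotopic to $G|_K$, and we conclude as before. $\square$

### 3.1. Lie brackets and smaller exponents

Consider (1.2) under Assumption 1.3. Take a point near $A$ as the origin of coordinates in which $\mathrm dx_1(g_1)\ne0$. Put
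$$Y_1:=g_1/\mathrm dx_1(g_1),\qquad Y_j:=g_j-\mathrm dx_1(g_j)Y_1\quad(2\le j\le m).$$
Complete these fields by iterated brackets to a local frame $Y_1,\dots,Y_n$, with weights $1=w_1\le\dots\le w_n=s$, such that $D^k=\mathrm{span}\{Y_i:w_i\le k\}$. Then
$$\mathrm dx_1(Y_1)=1,\qquad\mathrm dx_1(Y_i)=0\quad(i\ge2).\tag{3.2}$$

Write $Y_\xi:=\sum_i\xi_iY_i$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^n$. Let $E(z,\xi)$ be the time-one flow of $Y_\xi$ from $z$, and let $\Lambda_r:=\mathrm{diag}(r^{w_i})$.

For $u\in\mathbb R^m$, let $\mathsf A(z,u)$ be the matrix of $\xi\mapsto[Y_\xi,Y_u](z)$ in the frame. Since $[D^k,D^l]\subseteq D^{k+l}$, its entry $(l,i)$ vanishes if $w_l>w_i+1$. Let $\hat{\mathsf A}(z,u)$ keep only the entries with $w_l=w_i+1$. For $0<r\le1$ and bounded $u$,
$$\mathsf A_r:=r\Lambda_r^{-1}\mathsf A\Lambda_r=\hat{\mathsf A}+O(r).\tag{3.3}$$

The following lemma is the usual sub-Riemannian scaling [2, 20], with a moving base point.

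**Lemma 3.4 (Error dynamics at every scale).** *There are a neighbourhood $O$ of the origin and constants $c_0,C>0$ with the following property. Let $z(t)\in O$ solve $\dot z=Y_{u^*(t)}(z)$, with $u^*\in\mathbb R^m$ and $|u^*|\le2$. While $|\xi|\le c_0$, the curve $x=E(z,\xi)$ solves $\dot x=Y_{u^*+v}(x)$, with $v\in\mathbb R^m$, if and only if*
$$\dot\xi=\mathsf A(z,u^*)\xi+v+\rho(z,u^*,\xi,v).\tag{3.4}$$
*Here $\rho$ is smooth. For $0<r\le1$ and $|\eta|\le c_0$, the function $\rho_r(\eta,v):=r\Lambda_r^{-1}\rho(z,u^*,\Lambda_r\eta,v)$ satisfies*
$$|\rho_r|\le C|\eta|(|\eta|+|v|),\qquad|\partial_\eta\rho_r|\le C(|\eta|+|v|),\qquad|\partial_v\rho_r|\le C|\eta|.\tag{3.5}$$

*Proof.* Let $\Gamma(\tau)$ be the matrix whose $i$-th column expresses $((e^{\tau Y_\xi})_*Y_i)(x)$ in the frame at $x=E(z,\xi)$. Put $\bar\Gamma:=\int_0^1\Gamma(\tau)\,\mathrm d\tau$. By variation of constants, $\dot x$ has components $\Gamma(1)u^*+\bar\Gamma\dot\xi$ in that frame.

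Expand $(e^{\tau Y_\xi})_*Y_i$ in $\tau$ up to order $s-1$, with integral remainder. The term of order $k$ is $(-\tau)^k\mathrm{ad}_{Y_\xi}^kY_i/k!$. This gives
$$(\Gamma-\mathrm{Id})_{li}=\sum_{1\le|a|\le s}c_{lia}(z,\xi,\tau)\,\xi^a,$$
with smooth coefficients. Only multi-indices with $\sum_ja_jw_j\ge w_l-w_i$ occur. For $|a|<s$ this follows from $[D^k,D^l]\subseteq D^{k+l}$, and for $|a|=s$ it is automatic.

Consequently $\Gamma_r:=\Lambda_r^{-1}\Gamma\Lambda_r$, evaluated at $\xi=\Lambda_r\eta$, is bounded in $C^2$ as a function of small $\eta$, uniformly in $r$, $z$ and $\tau$. It equals $\mathrm{Id}$ at $\eta=0$. So its average $\bar\Gamma_r$ has a uniformly bounded inverse for $|\eta|\le c_0$, if $c_0$ is small. Since $r\Lambda_r^{-1}$ fixes $\mathbb R^m$, the equation for $x$ becomes
$$r\dot\eta=\bar\Gamma_r^{-1}\big(v+(\mathrm{Id}-\Gamma_r(1))u^*\big).$$
The right-hand side is affine in $v$, with coefficients uniformly bounded in $C^2$. Its linear part at $(\eta,v)=(0,0)$ is $\mathsf A_r\eta+v$. Taylor's theorem gives (3.5). $\square$

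**Remark 3.5 (Short trajectories).** Take $u^*=0$ and $z=x(0)$, and let $v$ be bounded. Then $|r\dot\eta|\le C$ as long as $|\eta|\le c_0$. Choosing $r=Ct/c_0$, we see that a trajectory of (1.2) of small duration $t$ ends at $E(x(0),\xi)$ with $|\xi_i|\le Ct^{w_i}$. This is the easy half of the ball–box theorem. $\circ$

**Theorem 3.6 (A homotopy condition for each exponent).** *Consider (1.2) under Assumptions 1.1 and 1.3, and let $1\le k\le s-1$.*

1. *Suppose that there is a stabilizing semiflow with modulus $o(\delta^{1/(k+1)})$ off $A$. Then $A$ has a neighbourhood $W$ such that, on every compact $K\subseteq W\setminus A$, the field $G$ is homotopic through nowhere zero vector fields to a section of $D^k$.*
2. *If $A$ is a point, then no stabilizing semiflow has modulus $o(\delta^{1/s})$ off $A$.*

*Proof.* (1) Take $W$ as in Lemma 2.2, inside the region where Assumption 1.3 holds. Cover $K$ by finitely many neighbourhoods $O$ as in Lemma 3.4. Write $\varphi^t(x)=E(x,\xi)$, so that $\Delta_t(x)=Y_\xi(x)+O(|\xi|^2)$. By Remark 3.5 and Lemma 2.1,
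$$\mathrm{dist}(\Delta_t(x),D^k_x)\le Ct^{k+1}+C|\Delta_t(x)|^2<|\Delta_t(x)|$$
on $K$ for small $t$. So the straight-line homotopy from $\Delta_t$ to its orthogonal projection onto $D^k$ has no zeros. Lemma 2.2 completes the argument.

(2) Use coordinates with $A=\{0\}$ and $G(x)=-x$ near $0$. Choose $e\notin D_0^{s-1}$. On a small sphere, every nowhere zero section of $D^{s-1}$ is joined to the constant field $e$ by a straight-line homotopy without zeros. It therefore has degree $0$. Since $G$ has degree $(-1)^n$, the conclusion of (1) fails for $k=s-1$. $\square$

## 4. Stabilization at the threshold

We now show that Theorem 3.6(2) is sharp, up to a logarithm, for every system to which it applies. The answer to Question B is therefore $1/s$. For small $\delta$, write
$$\omega_p(\delta):=\delta^{1/s}|\log\delta|^p.$$

**Theorem 4.1 (Stabilization with nearly critical modulus).** *Let (1.2) satisfy Assumption 1.3 at $A=\{0\}\subseteq\mathbb R^n$. There are an open neighbourhood $N$ of $0$, a Borel feedback $\mu:N\to\mathbb R^m$ and constants $p,C$ such that the following hold.*

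1. *We have $\mu(0)=0$ and $|\mu|=1$ elsewhere. The feedback is continuous off a $C^1$ arc through $0$.*
2. *From each $x\in N$, the closed loop has a unique forward Carathéodory solution $\varphi^t(x)$. These solutions form a stabilizing semiflow on $N$ and reach $0$ in bounded time.*
3. *For all $x,y\in N$ and all $t\ge0$,*
$$|\varphi^t(x)-\varphi^t(y)|\le C\,\omega_p(|x-y|).$$

As for (1.1), we use $x_1$ as a clock, drive the state onto an arc $\gamma$ in finite time, and then follow $\gamma$ to the origin. Two difficulties arise in general. First, an error of size $\delta$ must be removed in a time of about $\delta^{1/s}$, at every point of $\gamma$. A constant input may have an uncontrollable linearization, so $\gamma$ will oscillate at every scale. Second, errors must not grow too quickly as the state passes through infinitely many scales. We arrange this by making the predicted arrival time almost a conserved quantity.

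We use the frame of §3.1. Let $\gamma$ solve $\dot\gamma=Y_{u^*}(\gamma)$ with $\gamma(0)=0$, where $u^*=(1,\beta(t))$. By (3.2), $\gamma_1(t)=t$, and the first equation in (3.4) is $\dot\xi_1=v_1$. We put $\xi_1=v_1=0$ and delete the first coordinate from all vectors and matrices. What remains is
$$\dot\xi=\mathsf A(t)\xi+\mathsf Bv+\rho(t,\xi,v),\qquad\xi\in\mathbb R^{n-1},\ v\in\mathbb R^{m-1}.\tag{4.1}$$
Here $\mathsf A(t):=\mathsf A(\gamma(t),u^*(t))$, and $\mathsf B$ is the inclusion of the coordinates of weight one.

### 4.1. An arc that is controllable at every scale

The use of a trajectory with controllable linearization is the idea of Coron's return method [9]. We need a quantitative version on all short intervals. A ***dyadic interval of level $k$*** is an interval $I=[j2^{-k},(j+1)2^{-k}]$. We write $I^*$ for its union with its two neighbours.

**Lemma 4.2 (Compactly supported solutions of the linearization).** *There are constants $t_0,k_0,q,C>0$ and a continuous $u^*=(1,\beta)$ on $[-t_0,t_0]$, with $|u^*|\le2$ and $\gamma(t)\in O$, such that the following holds. For each dyadic $I$ of level $k\ge k_0$ with $I^*\subseteq[-t_0,t_0]$, there are a $C^1$ square matrix function $M_I$ and a continuous matrix function $U_I$, both zero outside $I^*$, with*
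$$\dot M_I=\mathsf AM_I+\mathsf BU_I,\qquad|\Lambda_{2^{-k}}^{-1}M_I|+|U_I|\le Ck^q .$$
*On $I$, the matrix $M_I$ is invertible and $|M_I^{-1}\Lambda_{2^{-k}}|\le C$.*

*Proof.* For a bounded matrix function $H$ on $[0,1]$, with transition matrix $\Phi$, define the Gramian
$$\mathcal W(H):=\int_0^1\tau(1-\tau)\,\Phi(1,\tau)\mathsf B\mathsf B^\top\Phi(1,\tau)^\top\,\mathrm d\tau.$$
On bounded sets it is Lipschitz for the $L^1$ norm. For bounded $b:[0,1]\to\mathbb R^{m-1}$, put
$$P(z,b):=\det\mathcal W\big(\hat{\mathsf A}(z,(1,b(\cdot)))\big)\ge0.$$
The matrices $\hat{\mathsf A}$ raise weights by one, so the Peano–Baker series for $\Phi$ terminates. Hence, for fixed $z$, $h$ and $b$, the function $a\mapsto P(z,h+ab)$ is a polynomial of degree at most $\nu:=2(n-1)(s-1)$.

*Step 1: one controllable pattern.* We use a dimension argument known from switched linear systems, *cf.* [22]. Abbreviate $H_b:=\hat{\mathsf A}(0,(1,b))$. Among all piecewise constant $b$, on intervals of any length, choose one for which the reachable subspace $\mathcal R$ of $\dot\eta=H_b\eta+\mathsf Bv$ has maximal dimension.

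Append a constant value $b_1$ for a time $\tau_1>0$. The new reachable subspace contains both $e^{\tau_1H_{b_1}}\mathcal R$ and $\mathrm{im}\,\mathsf B$. By maximality it equals $e^{\tau_1H_{b_1}}\mathcal R$. Repeating this gives
$$e^{-\tau_1H_{b_1}}\cdots e^{-\tau_lH_{b_l}}\,\mathrm{im}\,\mathsf B\subseteq\mathcal R\qquad\text{for all }\tau_1,\dots,\tau_l>0.$$
Comparing coefficients, $\mathcal R$ contains $\mathrm{im}\,\mathsf B$ and all the spaces $H_{b_1}\cdots H_{b_l}\,\mathrm{im}\,\mathsf B$.

The matrices $H_b$ span the same space as the $\hat{\mathsf A}(0,e_j)$, $1\le j\le m$. Moreover, $D_0^{k+1}/D_0^k$ is spanned by the brackets $[Y_i,Y_j]$ with $w_i=k$, $i\ge2$ and $j\le m$. For $k=1$ this uses antisymmetry. Induction on the weight gives $\mathcal R=\mathbb R^{n-1}$.

Rescaling time, and dilating the state accordingly, makes the duration equal to $1$. Approximation in $L^1$ then gives a continuous $b_0$ with $b_0(0)=b_0(1)=0$ and $P(0,b_0)>0$.

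*Step 2: small amplitudes.* By continuity, there is an $\varepsilon_0\in(0,1)$ such that $P(z,h+b_0)\ge c$ whenever $|z|\le\varepsilon_0$ and $\|h\|_\infty\le\varepsilon_0$. A polynomial $\pi$ of degree at most $\nu$ satisfies $|\pi(1)|\le C\alpha^{-\nu}\max_{[0,\alpha]}|\pi|$ for $0<\alpha\le1$. So for all such $z$ and $h$, and all $k\ge1$,
$$P(z,h+ab_0)\ge ck^{-2\nu}\qquad\text{for some }a\in[0,k^{-2}].\tag{4.2}$$

*Step 3: the input.* Choose $t_0\le1$ so small that trajectories from $0$ with $|u^*|\le2$ stay in $O\cap\{|z|\le\varepsilon_0\}$ for $|t|\le t_0$. Choose $k_0\ge2$ with $\|b_0\|_\infty\sum_{k\ge k_0}k^{-2}\le\varepsilon_0$. Put $r_k:=2^{-k}k^{-2\nu}$. A *window of level $k$* is an interval $J=[t_J,t_J+r_k]\subseteq[-t_0,t_0]$, where $t_J$ is an odd multiple of $2^{-k}$.

We define $\beta=\sum_{k\ge k_0}\beta_k$ recursively. Let $\beta^{<k}$ be the sum of the earlier terms, and let $\gamma^{<k}$ be its trajectory. For each window $J$ of level $k$, apply (4.2) with
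$$z=\gamma^{<k}(t_J),\qquad h(\tau)=\beta^{<k}(t_J+r_k\tau),$$
to obtain a number $a_J$. Put $\beta_k(t_J+r_k\tau):=a_Jb_0(\tau)$, and let $\beta_k$ vanish off these windows. The series converges uniformly, so $\beta$ is continuous and $|\beta|\le\varepsilon_0$.

We check that later levels do not spoil $J$. A window of level $k'>k$ cannot contain $t_J$. So at most $2^{k'}r_k$ such windows meet $J$, and they cover a fraction at most $(k')^{-2\nu}$ of it. The later levels therefore change the rescaled input on $J$ by at most
$$C\sum_{k'>k}(k')^{-2\nu-2}\le Ck^{-2\nu-1}$$
in $L^1$. Likewise $\|\beta-\beta^{<k}\|_{L^1[-t_0,t_0]}\le Ck^{-2\nu-1}$, so that $|\gamma-\gamma^{<k}|\le Ck^{-2\nu-1}$.

Let $\mathcal W_J$ be the Gramian of $\tau\mapsto\mathsf A_{r_k}(t_J+r_k\tau)$. By (3.3), (4.2) and the bounds just obtained,
$$\det\mathcal W_J\ge ck^{-2\nu}-Ck^{-2\nu-1}-Cr_k.$$
The constants do not depend on $k_0$, and $\mathcal W_J$ is bounded. Hence $|\mathcal W_J^{-1}|\le Ck^{2\nu}$, if $k_0$ was chosen large enough.

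*Step 4: the matrices.* Each neighbour of $I$ contains a window of level $k+2$. Between these two windows put $U_I=0$, and let $M_I$ solve $\dot M_I=\mathsf AM_I$ with value $\Lambda_{2^{-k}}$ at the left end of $I$. By (3.3), the matrix $\Lambda_{2^{-k}}^{-1}M_I$ and its inverse are bounded there.

On a window $J$, in the variables scaled by $r_{k+2}$, the input
$$v(\tau)=\tau(1-\tau)\,\mathsf B^\top\Phi(1,\tau)^\top\mathcal W_J^{-1}\big(\eta_1-\Phi(1,0)\eta_0\big)$$
steers $\eta_0$ to $\eta_1$ and vanishes at both ends. Use it, column by column, to connect $M_I$ with $0$ across the two windows. The scaled end values have size at most $C(2^{-k}/r_{k+2})^s\le Ck^{2\nu s}$. Passing back to the scale $2^{-k}$ only decreases norms. The claim follows with $q=2\nu(s+1)$. $\square$

### 4.2. Nested funnels

We define a feedback through a nested family of ellipsoids. This follows Korobov's controllability function method [13] and the implicit Lyapunov function method [18]. We also use the standard fact that the Lyapunov equation is linear in the shape matrix and its product with the gain [4]. It allows us to add up the solutions from Lemma 4.2.

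**Lemma 4.3 (Absorption by the arc).** *There are a constant $p$, an open neighbourhood $\Omega$ of $(-t_0/2,t_0/2)\times\{0\}$, and continuous functions $v:\Omega\to\mathbb R^{m-1}$ and $R:\Omega\to[0,t_0/8)$ with the following properties. Both vanish at $\xi=0$ and are continuously differentiable in $\xi$ elsewhere. They satisfy $|v|\le1$ and $|\xi|\le R$. Consider solutions of (4.1) with $v=v(t,\xi)$ that start in $\Omega$ at a time $|t_1|<t_0/4$.*

1. *While $\xi\ne0$, the solution stays in $\Omega$ and $\dot R\le-1/2$. So $\xi$ reaches $0$ at a time $t_*\le t_1+2R(t_1,\xi(t_1))$. After $t_*$ we continue $\xi$, $v$ and $R$ by zero.*
2. *Two solutions that start at time $t_1$, at a small distance $\delta$ from each other, satisfy*
$$\sup_{t\ge t_1}|\xi-\xi'|+|t_*-t_*'|+\int_{t_1}^\infty|v-v'|\,\mathrm dt\le C\,\omega_p(\delta).$$

*Proof.* *Step 1: the ellipsoids.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3]$, equals $1$ on $[10,\infty)$, and has $\psi'>0$ in between. An exponent $L>q$ will be chosen in Step 4. After that we choose $R_0\le t_0/8$ small. For $|t|<t_0/2$ and $0<T-t\le R_0$, define
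$$\begin{aligned}Q(t,T)&:=\sum_Ik^{-2L}\,\psi(2^kT-j)\,M_I(t)M_I(t)^\top,\\ Z(t,T)&:=\sum_Ik^{-2L}\,\psi(2^kT-j)\,U_I(t)M_I(t)^\top.\end{aligned}$$
The sums run over the intervals $I=[j2^{-k},(j+1)2^{-k}]$ of Lemma 4.2. At each level at most three terms are nonzero. These terms, and the $t$-derivatives of the terms of $Q$, are $O(2^{-k})$. So the series converge uniformly, and
$$\partial_tQ=\mathsf AQ+Q\mathsf A^\top+\mathsf BZ+Z^\top\mathsf B^\top.\tag{4.3}$$

Write
$$R:=T-t,\qquad\ell:=\log(1/R),\qquad\varepsilon:=\ell^{-L}.$$
A term is nonzero only if $2^kR>1$. Its $T$-derivatives are nonzero only if also $2^kR<11$. Since $|\Lambda_R^{-1}\Lambda_{2^{-k}}|\le2^{-k}/R$ for these levels, summation gives
$$R^i\,|\Lambda_R^{-1}\,\partial_T^iQ\,\Lambda_R^{-1}|+R^i\,|\partial_T^iZ\,\Lambda_R^{-1}|\le C\ell^{2q}\varepsilon^2\qquad(i=0,1,2).\tag{4.4}$$

All terms of $Q$ and of $\partial_TQ$ are positive semidefinite. Keep one term with $4\le2^kR<8$ and $t\in I$. It has $2^kT-j\in[4,9]$, so
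$$Q\succeq c\,\varepsilon^2\Lambda_R^2,\qquad R\,\partial_TQ\succeq c\,\varepsilon^2\Lambda_R^2.\tag{4.5}$$

*Step 2: the feedback.* Let $\Omega$ consist of the pairs with $|t|<t_0/2$ and $\xi^\top Q(t,t+R_0)^{-1}\xi<1$. Its slices at fixed $t$ are convex. For $\xi\ne0$, the quantity $\xi^\top Q(t,T)^{-1}\xi$ has negative $T$-derivative and tends to infinity as $T\downarrow t$. Hence the equation
$$\xi^\top Q(t,T)^{-1}\xi=1\tag{4.6}$$
defines a $C^1$ function $T(t,\xi)$, the predicted arrival time. Put $T(t,0):=t$. Then $R=T-t$ is continuous on $\Omega$ and smaller than $R_0$. Define
$$\mathsf K:=ZQ^{-1},\qquad v(t,\xi):=\mathsf K(t,T(t,\xi))\,\xi,\qquad v(t,0):=0.$$

From now on, $a\lesssim b$ means $a\le C\ell^{q'}b$ with an exponent $q'$ *that does not depend on $L$*. The constant $C$ may depend on $L$. Put $\|y\|:=(y^\top Q^{-1}y)^{1/2}$, so that $\|\xi\|=1$. By (4.4) and (4.5), for all $y\in\mathbb R^{n-1}$ and $b\in\mathbb R^{m-1}$,
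$$\|y\|\lesssim\frac{|\Lambda_R^{-1}y|}{\varepsilon}\lesssim\|y\|,\qquad|\mathsf Ky|+R\,|\partial_T\mathsf K\,y|\lesssim\varepsilon\|y\|,\qquad\|\mathsf Bb\|\lesssim\frac{|b|}{\varepsilon R}.\tag{4.7}$$
Also, as quadratic forms,
$$Q\lesssim R\,\partial_TQ\lesssim Q,\qquad\pm R^2\partial_T^2Q\lesssim Q.\tag{4.8}$$

By (4.4) and (4.6), $|\Lambda_R^{-1}\xi|\le C\ell^{q-L}$. For small $R_0$ this is at most $\min\{c_0,1\}$. So $|\xi|\le R$, and (3.5) applies with $r=R$. We obtain
$$|v|\lesssim\varepsilon,\qquad\|\rho\|\lesssim\varepsilon/R.\tag{4.9}$$

Put $\zeta:=Q^{-1}\xi$ and $\kappa:=\zeta^\top\partial_TQ\,\zeta$. Since $\zeta^\top Q\zeta=1$, (4.8) gives $1/R\lesssim\kappa\lesssim1/R$. Differentiate (4.6) along a solution. By (4.3), the linear terms cancel:
$$\kappa\dot T=2\zeta^\top(\mathsf A\xi+\mathsf BZ\zeta+\rho)-\zeta^\top\partial_tQ\,\zeta=2\zeta^\top\rho.$$
Since $|\zeta^\top\rho|\le\|\rho\|$, we conclude that
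$$\dot T=\frac{2\zeta^\top\rho}{\kappa},\qquad|\dot T|\lesssim\varepsilon.\tag{4.10}$$

*Step 3: the variational equation.* Where $\xi\ne0$, the closed loop is continuous in $t$ and continuously differentiable in $\xi$. Consider a $C^1$ family of solutions, and let $\mathrm D$ denote the derivative with respect to its parameter, at fixed $t$. Put $y:=\mathrm D\xi$ and $\theta:=\mathrm DT=\mathrm DR$.

From (4.6) we get $\theta=2\zeta^\top y/\kappa$. Also $\mathrm Dv=\mathsf Ky+\theta\,\partial_T\mathsf K\,\xi$. Together with (3.5) and (4.7), this gives
$$|\theta|\lesssim R\|y\|,\qquad|\mathrm Dv|\lesssim\varepsilon\|y\|,\qquad\|\mathrm D\rho\|\lesssim\varepsilon\|y\|/R.\tag{4.11}$$

Next,
$$\mathrm D\zeta=Q^{-1}(y-\theta\,\partial_TQ\,\zeta),\qquad\mathrm D\kappa=2\zeta^\top\partial_TQ\,\mathrm D\zeta+\theta\,\zeta^\top\partial_T^2Q\,\zeta.$$
By (4.8), $\|Q\,\mathrm D\zeta\|\lesssim\|y\|$ and $|\mathrm D\kappa|\lesssim\|y\|/R$. Applying $\mathrm D$ to the integrated form of (4.10), we find
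$$|\dot\theta|=2\left|\frac{\mathrm D\zeta^\top\rho+\zeta^\top\mathrm D\rho}{\kappa}-\frac{\zeta^\top\rho\ \mathrm D\kappa}{\kappa^2}\right|\lesssim\varepsilon\|y\|.\tag{4.12}$$

Finally,
$$\dot y=(\mathsf A+\mathsf B\mathsf K)y+\theta\,\mathsf B\,\partial_T\mathsf K\,\xi+\mathrm D\rho.$$
In the derivative of $y^\top Q^{-1}y$, the first term cancels against $\partial_tQ$, again by (4.3). Thus
$$\frac{\mathrm d}{\mathrm dt}\|y\|^2=2y^\top Q^{-1}\big(\theta\,\mathsf B\,\partial_T\mathsf K\,\xi+\mathrm D\rho\big)-\dot T\,y^\top Q^{-1}\,\partial_TQ\,Q^{-1}y,$$
and therefore
$$\frac{\mathrm d}{\mathrm dt}\|y\|\lesssim\frac{|\theta|}{R^2}+\frac{\varepsilon\|y\|}{R}.\tag{4.13}$$

*Step 4: choice of $L$.* Let $q_1\ge q$ bound all the exponents implicit in (4.7)–(4.13), and put $L:=2q_1+4$. By (4.9), $v$ is then continuous at $\xi=0$. For small $R_0$ we have $|v|\le1$ and $|\dot T|\le1/2$. Since $\dot R=\dot T-1$, this proves (1).

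Define
$$\mathcal E:=|\theta|+R\,\ell^{-q_1-2}\|y\|.$$
The choice of $L$ gives $\ell^{q_1}\varepsilon\|y\|\le\mathcal E/(R\ell^2)$. The weight $R\ell^{-q_1-2}$ decreases along solutions. So (4.11)–(4.13) imply that, almost everywhere,
$$\dot{\mathcal E}\le\frac{C\,\mathcal E}{R\ell^2},\qquad|\mathrm Dv|\le\frac{C\,\mathcal E}{R\ell^2}.$$
The coefficient is integrable, because
$$\int_{t_1}^{t_*}\frac{\mathrm dt}{R\ell^2}\le2\int_0^{R_0}\frac{\mathrm dR}{R\log^2(1/R)}<\infty.$$
By Grönwall's inequality, $\mathcal E(t)\le C\mathcal E(t_1)$ on $[t_1,t_*)$.

Put $p:=2L$. The weights lie between $1$ and $s$, so (4.7) and (4.11) give
$$c\,|y|\le\mathcal E\le CR^{1-s}\ell^p\,|y|.$$
With $R_1:=R(t_1,\xi(t_1))$, we have proved
$$\sup_{[t_1,t_*)}\big(|y|+|\theta|\big)+\int_{t_1}^{t_*}|\mathrm Dv|\,\mathrm dt\le CR_1^{1-s}\,|\log R_1|^p\,|y(t_1)|.\tag{4.14}$$

*Step 5: proof of (2).* Join the two initial values by a segment, parametrized by $[0,1]$. Then $|y(t_1)|=\delta$. Put $r:=\omega_p(\delta)$. At points of the segment where $R_1\ge r$, the right-hand side of (4.14) is at most
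$$Cr^{1-s}\,|\log\delta|^p\,\delta\le Cr.$$

Suppose first that $R_1\ge r$ on the whole segment. For fixed $t$, the quantities $\xi$, $R$ and $v$ are $C^1$ in the parameter on the open set where $\xi(t)\ne0$, and they vanish elsewhere. They are continuous everywhere, because $R$ decreases along solutions and controls $|\xi|$ and $|v|$. So the change of each is at most the integral of the norm of its derivative over that open set. By (4.14) and Fubini's theorem,
$$\sup_{t\ge t_1}\big(|\xi-\xi'|+|R-R'|\big)+\int_{t_1}^\infty|v-v'|\,\mathrm dt\le Cr.\tag{4.15}$$

Suppose next that $R_1<r$ somewhere on the segment. Since $|\mathrm DR_1|\le Cr$ wherever $R_1\ge r$, we get $R_1\le Cr$ at both ends. Both solutions then satisfy $|\xi|\le R\le Cr$ and vanish after a time $Cr$. As $|v|\le1$, (4.15) holds again.

When the first of the two solutions reaches $0$, the other has $R\le Cr$ by (4.15). By (1), $|t_*-t_*'|\le Cr$. $\square$

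### 4.3. Proof of Theorem 4.1

*The feedback.* The map $(t,\xi)\mapsto E(\gamma(t),\xi)$ is a $C^1$ chart near $0$, in which $t=x_1$. We now write $\tau$ for the running time. In the frame $Y_1,\dots,Y_m$, apply the input
$$u(t,\xi):=\begin{cases}u^*(t)+(0,v(t,\xi)),&\xi\ne0,\\-\mathrm{sgn}(t)\,u^*(t),&\xi=0.\end{cases}$$
The corresponding input of (1.2), before normalization, is $\mu_0(x)=\Xi(x)u$, where $\Xi$ is a smooth invertible matrix. It is continuous off $\gamma$. Away from the origin $u_1=\pm1$, so $|\mu_0|$ lies between two positive constants there.

*Uniqueness and stability.* Off $\gamma$, the clock $t$ increases at unit rate and $\xi$ solves the closed loop of Lemma 4.3. Solutions are unique there. A solution cannot leave $\gamma$, because $R$ is continuous and decreases wherever it is positive. On $\gamma$, the equation $\mathrm dt/\mathrm d\tau=-\mathrm{sgn}\,t$ has unique forward solutions. Denote the resulting solutions by $\varphi_0^\tau(x)$.

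The function $|t|+3R$ is continuous and at least $|t|+|\xi|$. It decreases at a rate of at least $1/2$ until the origin is reached. We take for $N$ a small open sublevel set of it. This gives forward invariance, stability and convergence in bounded time.

*The modulus.* Let $x=(t,\xi)$ have arrival time $t_*$, and put $\tau_1:=\min\{\tau,t_*-t\}$. Then $\varphi_0^\tau(x)$ has second coordinate $\xi(t+\tau)$, continued by zero. Its first coordinate is
$$\mathrm{sgn}(t+\tau_1)\,\max\{|t+\tau_1|-(\tau-\tau_1),\,0\},$$
which is Lipschitz in $(t,t_*)$, uniformly in $\tau$.

Let $x'=(t',\xi')$ be at distance $\delta$ from $x$, say with $t\le t'$. Since $\dot\xi$ is bounded, the two solutions of (4.1) differ by at most $C\delta$ at clock time $t'$. Shifting the clock by $t'-t$ costs another $C\delta$. Lemma 4.3(2) therefore gives
$$|\varphi_0^\tau(x)-\varphi_0^\tau(x')|\le C\omega_p(\delta)\qquad\text{for all }\tau\ge0.\tag{4.16}$$

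*Normalization.* Put $\mu:=\mu_0/|\mu_0|$ away from the origin, and $\mu(0):=0$. Until the origin is reached, this reparametrizes each solution by the bi-Lipschitz time change
$$a(\tau,x):=\int_0^\tau|\mu_0(\varphi_0^{\tau'}(x))|\,\mathrm d\tau'.$$
So solutions remain forward unique and reach $0$ in bounded time, and $\varphi^{a(\tau,x)}(x)=\varphi_0^\tau(x)$.

Split $a(\tau,x)$ into the part before arrival on $\gamma$ and the part along $\gamma$, and write both as integrals in the clock variable. For $x$ and $x'$, the limits of integration differ by at most $C\omega_p(\delta)$. The integrands are bounded. They agree in the second part, and differ by at most $C(|\xi-\xi'|+|v-v'|)$ in the first. By Lemma 4.3(2),
$$|a(\tau,x)-a(\tau,x')|\le C\omega_p(\delta).$$

Since $\varphi$ is Lipschitz in time, this bound and (4.16) give (3) at all times of the form $a(\tau,x)$ or $a(\tau,x')$. At all other times both solutions are at the origin. In particular $\varphi$ is jointly continuous, and hence a stabilizing semiflow. $\square$

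## 5. Discussion and conclusion

(a) (On the discontinuity set): In Theorem 4.1, the arc cannot be replaced by a point. Suppose that a bounded feedback with property (2) were continuous at every point of a small sphere around $0$. On that sphere, $\Delta_t/t$ would converge uniformly to the closed-loop vector field. This field has no zeros there, by uniqueness of solutions. By Lemma 2.2 it would be a nowhere zero section of $D^1$ of degree $(-1)^n$, which is impossible. So the discontinuities meet every small sphere.

(b) (On the logarithm): For (1.1), the feedback of §1 attains the exponent $1/2$, after a rescaling of time. In Theorem 4.1, logarithms enter through the shrinking amplitudes and windows of Lemma 4.2, and through the weights $k^{-2L}$. We do not know whether the exponent $1/s$ is always attained.

(c) (On robustness): Theorem 4.1 bounds the effect of an error in the initial state, or of a single later jump. It does not give robustness to persistent measurement noise. By [10, 21], the origin cannot be asymptotically stable for all Filippov solutions of such a closed loop.

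(d) (On the relation to [12]): The necessary conditions of [12] require a feedback that is continuous off $A$, but no modulus for the solutions. Ours require a modulus, but no continuity of the feedback. Neither result contains the other. Example 1.2 shows that the topology of a non-convex fiber, which is central in [12], can become invisible once discontinuities are allowed off $A$.

(e) (On other systems and attractors): Corollary 3.1 and Theorem 3.3 allow drift, and Theorem 3.6(1) allows compact attractors of any Euler characteristic. Our converse covers only regular points of driftless systems, and it is local. We leave open the critical exponent at singular points, for other attractors, and for systems with drift such as Example 3.2.
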